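\documentclass[journal,onecolumn,12pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks[4]

\title{On the Bounded-Degree Statistics with Positive Asymptotic Capacity in Privacy-preserving Epidemiological Data Collection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
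$K$ independent users secret-share their records among $N$ servers, any $E<N$ of which learn nothing. In one round of queries, a data collector retrieves one statistic from a public family, learns nothing else, and hides its choice from any $T<N$ servers. We consider arbitrary families of polynomials of bounded degree over a fixed finite field, and arbitrary, possibly nonlinear, schemes. We prove that the capacity stays bounded away from zero as $K\to\infty$ if and only if every statistic in the family is a function of boundedly many sums, taken modulo a fixed power of the characteristic, of the following two kinds. Sums of the first kind are common to the whole family, and each of their terms involves fewer than $N/E$ users. Sums of the second kind may depend on the statistic, and each of their terms involves fewer than $(N-T)/E$ users. We also consider families with at most $d\geq2$ users per term that are linear spaces or are defined over a prime field. Their capacity tends to $(N-dE-T)^+/N$ whenever the smallest description of the above form, with $d$ and $d-1$ users per term respectively, grows without bound.
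\end{abstract}
\begin{IEEEkeywords}
epidemiological data collection, private computation, homomorphic secret sharing, asymptotic capacity, partition rank
\end{IEEEkeywords}

\section{Introduction}
Epidemic models are fitted to personal records that their owners do not wish to disclose. Cheng, Liu and Kang \cite{CLK} proposed an information theoretic model for collecting such data. Users upload shares of their records to $N$ servers, of which $E$ may collude. A data collector later downloads one statistic, without telling any server which one. For linear statistics, they showed that the capacity tends to $(N-E-1)^+/N$ as the number of users $K$ grows. Hence the download does not grow with the population when $N>E+1$.

Many quantities of epidemiological interest are not linear. The number of contacts between infectious and susceptible people is quadratic in the records, and counts of transmission chains have higher degree. The usual way to evaluate a polynomial of degree $d$ on shares needs more than $dE$ servers, and $T$ further servers if the polynomial is to be hidden from any $T$ of them. However, degree is not the real obstacle: a power of a sum can be obtained from the sum. This leads to the question studied here. For given $N$, $E$ and $T$, which families of statistics can be collected with a download that does not grow with $K$?

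Earlier work treats particular families or particular schemes. Retrieval from secure storage is studied in \cite{JSJ}, and private computation from unprotected storage in \cite{SJ,Karpuk}. Jia and Jafar \cite{JJ} showed that the capacity for a public inner product of two long secret-shared vectors over a large field tends to $(1-2E/N)^+$. With $T=0$, the problem is a form of homomorphic secret sharing. Barkol, Ishai and Weinreb \cite{BIW} showed that additive shares of a $d$-fold product require $N>dE$. Boyle et al.\ \cite{BGILT} derived limitations on short output shares from communication complexity. Fosli et al.\ \cite{FIKW} showed that $1-dE/N$ is the best rate of a linear scheme for all polynomials of degree $d$, and the optimal linear schemes are characterized in \cite{BW}.

We answer the question for every family of bounded degree over a fixed field, with no restriction on the encoders, the decoder or the upload size. If any scheme has a non-vanishing rate, then the family has an exact algebraic decomposition. Such a decomposition in turn gives a scheme built from replicated secret sharing and a secure computation of constant size. To our knowledge, no necessary and sufficient condition of this kind was known, even for a single public polynomial.

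The converse uses ideas from two areas. Fixing the shares of some servers and resampling an input is in the spirit of \cite{BIW,BGILT}, and our measure of pseudorandomness is that of Babai, Nisan and Szegedy \cite{BNS}. The principle that a polynomial is either pseudorandom or a function of a few simpler ones is due to Green and Tao \cite{GT} and Kaufman and Lovett \cite{KL}. Here ``simpler'' has to mean fewer users per term, and we prove the version that we need in every characteristic. The closest results are those of Karam \cite{Karam}, Gowers and Karam \cite{GK}, and Draisma and Karam \cite{DK}. Prime power moduli enter as they do in the work of Tao and Ziegler \cite{TZ}. The only deep result used without proof is the relation between bias and partition rank \cite{Janzer,Mil}.

\section{System Model}
We use the model of \cite{CLK} with a general family of statistics and a general collusion threshold in the second phase. There are $K$ users, $N$ servers and a data collector, and the thresholds satisfy $1\leq E<N$ and $0\leq T<N$. The field $GF_q$ has characteristic $p$, and $\Tr$ is its trace to $GF_p$. Entropies are in $q$-ary units, $[n]=\{1,\dots,n\}$, and $a^+=\max(a,0)$.

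A \emph{statistic} is a function $F:GF_q^K\to GF_q$. A function from $GF_q^K$ to an abelian group has \emph{order at most $d$} if it is a sum of functions, each of which depends on at most $d$ users. A polynomial of degree $d$ has order at most $d$, and a statistic of order $d$ has degree at most $d(q-1)$. Thus bounded order and bounded degree are the same for fixed $q$.

An \emph{item} is a pair $v=(k,a)$ with $k\in[K]$ and $a\in GF_q\setminus\{0\}$, and we put $x_v=\one[x_k=a]$. A set or tuple of items is \emph{proper} if its users are distinct. Every function from $GF_q^K$ to an abelian group has a unique expansion
\begin{align}
\sum_{\sigma\text{ proper}}c(\sigma)x_\sigma,\qquad x_\sigma=\prod_{v\in\sigma}x_v. \label{expand}
\end{align}
The coefficients are signed sums of values of the function. The order is at most $d$ exactly when $c(\sigma)=0$ for all $|\sigma|>d$.

A nonempty family $\cF$ of statistics is publicly known. User $k$ has a message $W_k$, uniform on $GF_q^L$, and a private noise $Z_k$. The data collector has a private noise $Z'$. These $2K+1$ variables are mutually independent and have finite alphabets.

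In \emph{the upload phase}, User $k$ sends $D_{k,n}$ to Server $n$, where $D_{k,[N]}$ is a function of $(W_k,Z_k)$. \emph{The privacy constraint of the users against $E$ servers} is
\begin{align}
I(D_{[K],\cE};W_{[K]})=0,\qquad \cE\subseteq[N],\ |\cE|\leq E. \label{P1}
\end{align}

In \emph{the computation phase}, the data collector chooses $F\in\cF$. It wants the vector $W^F\in GF_q^L$ whose $l$-th symbol is $F(W_1^l,\dots,W_K^l)$. It sends Server $n$ a query $Q_n^F$, which is a function of $(F,Z')$. The server returns $A_n^F=a_n(Q_n^F,D_{[K],n})$, and the data collector estimates $W^F$ from $(A_{[N]}^F,F,Z')$. Let $P_e$ be the largest error probability over $F\in\cF$. \emph{The privacy constraint of the users against the data collector} is
\begin{align}
I(W_{[K]};A_{[N]}^F,Z'\mid W^F)=0,\qquad F\in\cF. \label{P2}
\end{align}
\emph{The privacy constraint of the data collector against $T$ servers} is the equality in distribution
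\begin{align}
Q_{\cT}^F\sim Q_{\cT}^{F'},\qquad F,F'\in\cF,\ |\cT|\leq T. \label{P3}
\end{align}
The queries are independent of the messages and the uploads, so (\ref{P3}) still holds when these and the answers of $\cT$ are appended to both sides.

The rate of a scheme is $L/\max_F\sum_nH(A_n^F)$. A number $R$ is achievable if there are schemes of rate at least $R$ with $L\to\infty$ and $P_e\to0$. The capacity $C(\cF)$ is the supremum of the achievable numbers. The problem of \cite{CLK} has $T=1$ and linear statistics.

\section{Main Result}
\begin{Def}
A family $\cF$ is \emph{$(r;t,s)$-reducible} if there are functions $G_1,\dots,G_r:GF_q^K\to\mathbb{Z}_{p^r}$ of order at most $t$ such that every $F\in\cF$ can be written as
\begin{align}
F(x)=\Gamma_F\big(G_1(x),\dots,G_r(x),P_1^F(x),\dots,P_r^F(x)\big)\quad\text{for all }x\in GF_q^K. \label{red}
\end{align}
Here $P_1^F,\dots,P_r^F:GF_q^K\to\mathbb{Z}_{p^r}$ have order at most $s$, and $\Gamma_F:\mathbb{Z}_{p^r}^{2r}\to GF_q$ is arbitrary.
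\end{Def}

Reducibility is preserved when $r$, $t$ or $s$ increases. If $t\geq1$, every family is reducible with $r=qK$, by taking the $x_v$ as the $G_i$. The issue is whether $r$ can be independent of $K$.

\begin{Theo}\label{main1}
Fix $N,E,T,q$ and $d$, and put
\begin{align}
t=\left\lfloor\frac{N-1}{E}\right\rfloor,\qquad s=\left\lfloor\frac{N-T-1}{E}\right\rfloor. \label{ts}
\end{align}
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is an $r$, independent of $K$, such that every family $\cF$ of statistics of order at most $d$ with $C(\cF)\geq\epsilon$ is $(r;t,s)$-reducible.
\item[(b)] For every $r$ there is an $\epsilon>0$, independent of $K$, such that every $(r;t,s)$-reducible family has $C(\cF)\geq\epsilon$.
\end{enumerate}
In particular, if $\cF_K$ is a family of statistics of order at most $d$ on $K$ users, then
\[
\liminf_{K\to\infty}C(\cF_K)>0\iff\text{there is an $r$ for which every $\cF_K$ is $(r;t,s)$-reducible.}
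\]
\end{Theo}

The same method gives the value of the asymptotic capacity when the highest order terms cannot be reduced.

\begin{Theo}\label{main2}
Fix $N,E,T,q$ and $d\geq2$. For every $\epsilon>0$ there is an $r$, independent of $K$, with the following property. Let $\cF$ be a family of statistics of order at most $d$, and suppose that $q$ is prime or that $\cF$ is a vector space over $GF_q$. If $\cF$ is not $(r;d,d-1)$-reducible, then
\begin{align}
\frac{(N-dE-T)^+}{N}\leq C(\cF)\leq\frac{(N-dE-T)^+}{N}+\epsilon. \label{value}
\end{align}
If $T=0$ and $q$ is prime, (\ref{value}) holds as soon as one member of $\cF$ is not a function of $r$ functions of order at most $d-1$ with values in $\mathbb{Z}_{p^r}$.
\end{Theo}

Section \ref{Con} proves Theorem \ref{main1}(a) from an algebraic lemma, which is proved in Section \ref{Alg}. Section \ref{Achi} proves Theorem \ref{main1}(b), and Section \ref{Val} proves Theorem \ref{main2}.

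\begin{Remark}
The converse never uses (\ref{P2}), whereas the scheme for part (b) satisfies (\ref{P2}) with $L=1$ and no error. Hence long messages, a vanishing error and leakage to the data collector do not make any further family of bounded order feasible. The converse is a compactness argument and gives no explicit value of $r$.
\end{Remark}

\begin{Remark}
Let $q=2$, and let $\cF_K$ consist of the elementary symmetric polynomials of degree $d$ in $(x_k)_{k\in S}$, for all cohorts $S\subseteq[K]$. Such a polynomial equals $\binom{y}{d}\bmod 2$, where $y$ is the integer $\sum_{k\in S}x_k$. It is a function of $y\bmod 2^d$. The asymptotic capacity is therefore positive whenever $N>E+T$, however large $d$ is. For $d=2$ and $S=[K]$, the associated bilinear form has rank at least $K-1$, so the polynomial is not a function of boundedly many affine forms over $GF_2$. Thus $\mathbb{Z}_{p^r}$ cannot be replaced by $GF_q$ in Theorem \ref{main1}.
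\end{Remark}

\begin{Remark}
For fixed $r$, an $(r;d,d-1)$-reducible family has $2^{O(K^{d-1})}$ members. Every family with $\log|\cF_K|/K^{d-1}\to\infty$ therefore satisfies the irreducibility hypothesis of Theorem \ref{main2} for large $K$.

Sparse families can satisfy it too. Let $\cF_K$ consist of all weighted sums $\sum f_{kk'}x_kx_{k'}$ over the edges of a public contact graph. If the matching numbers are bounded, boundedly many users cover all edges. The families are then $(r;1,1)$-reducible, and the asymptotic capacity is positive for $N>E+T$.

If the matching numbers tend to infinity, then $C(\cF_K)\to(N-2E-T)^+/N$. To see this, fix $r$ and $m>r^2$, and take $m$ statistics that sum $x_kx_{k'}$ over disjoint large parts of a matching. Multiply a nontrivial character of this tuple by a character of a function of order $1$. The mean of the product has a factor of modulus at most $q^{-1/2}$ for each edge involved. So the tuple has entropy $m-o(1)$ given any $rm$ functions of order $1$ into $\mathbb{Z}_{p^r}$. Since $G_1,\dots,G_r$ have entropy at most $r^2$, the family is not $(r;2,1)$-reducible for large $K$.
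\end{Remark}

\section{Proof of Theorem \ref{main1}: Converse}\label{Con}
We first bound the rate by the entropy of the statistics on a grid of inputs. Let $\bI=(I_1,\dots,I_j)$ be a partition of the users into $j\geq1$ possibly empty blocks. For $b\in[j]$ and $i\in[u]$, let the vectors $X_b^i\in GF_q^{I_b}$ be independent and uniform. For $g\in[u]^j$, put $X^g=(X_1^{g_1},\dots,X_j^{g_j})\in GF_q^K$.

\begin{Lem}\label{grid}
If $R>0$ is achievable for $\cF$ and $\bF=(F_1,\dots,F_m)\in\cF^m$, then
\begin{align}
R\cdot\frac{H\big((\bF(X^g))_{g\in[u]^j}\big)}{mu^j}\leq\frac{(N-jE-T)^+}{N}+\frac1u+\frac{T}{Nm}. \label{gridineq}
\end{align}
\end{Lem}
\begin{IEEEproof}
Take a scheme of rate at least $R$. Partition the servers into sets $\cT,\cE_1,\dots,\cE_j,\mathcal{R}$ with $|\cT|=T$, $|\cE_b|\leq E$ and $|\mathcal{R}|=(N-jE-T)^+$.

The variables $Y_b=(W_{I_b},D_{I_b,[N]})$, $b\in[j]$, are independent. Separately for each $b$, draw $D_{I_b,\cE_b}$ once, and given it draw $u$ conditionally independent copies $Y_b^1,\dots,Y_b^u$ of $Y_b$. By (\ref{P1}), the messages in these copies are independent and uniform. Independently of all this, draw $Q_{\cT}$ from the common law in (\ref{P3}). For each $i\in[m]$, draw $Z_i'$ from the law of $Z'$ given $Q_{\cT}^{F_i}=Q_{\cT}$.

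For each pair $(i,g)$, run the scheme on $(F_i,Z_i',Y_1^{g_1},\dots,Y_j^{g_j})$. Every run has the law of a true execution. The answer of a server in $\cE_b$ does not change with $g_b$, and the answer of a server in $\cT$ does not change with $i$. Let $\mathbf{A}$ collect all answers and $\mathbf{W}$ all desired outputs, and put $\delta_n=\frac1m\sum_iH(A_n^{F_i})$. Then
\begin{align}
L\,H\big((\bF(X^g))_g\big)&=H(\mathbf{W}\mid Z'_{[m]})\label{g1}\\
&\leq H(\mathbf{A})+mu^j(1+P_eL)\label{g2}\\
&\leq mu^j\Big(\sum_{n\in\mathcal{R}}\delta_n+\frac1u\sum_{n\in\cE_1\cup\dots\cup\cE_j}\delta_n+\frac1m\sum_{n\in\cT}\delta_n+1+P_eL\Big),\label{g3}
\end{align}
where (\ref{g1}) holds because the $L$ symbol positions are independent of each other and of $Z'_{[m]}$, (\ref{g2}) is Fano's inequality for each run, and (\ref{g3}) counts each repeated answer once. Now average over all permutations of the servers, use $\sum_n\delta_n\leq L/R$, and let $L\to\infty$.
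\end{IEEEproof}

The rest of the argument concerns a sequence of families $\cF_\nu$ of order at most $d$ on $K_\nu$ users, $\nu\in\mathbb{N}$. Fix a free ultrafilter on $\mathbb{N}$. A property holds for \emph{almost all} $\nu$ if it holds on a member of the ultrafilter, and $\lim$ is the limit along the ultrafilter. A \emph{limit object} is a sequence of objects indexed by $\nu$. Operations on limit objects are termwise, and a statement about them, including equality, means the statement for almost all $\nu$. A limit set is \emph{bounded} if its size is at most a constant. A \emph{limit member} is a sequence $F=(F_\nu)$ with $F_\nu\in\cF_\nu$. We often use that a sequence in a fixed finite set is constant for almost all $\nu$.

Write $\ee(y)=\exp(2\pi\sqrt{-1}\,y)$, and let $X$ be uniform on $GF_q^K$. Let $\cP_j$ be the group of limit functions $P:GF_q^K\to\mathbb{R}/\mathbb{Z}$ of order at most $j$ that take values in $p^{-\kappa}\mathbb{Z}/\mathbb{Z}$ for some $\kappa$ independent of $\nu$. Let $\cA_j$ be the complex linear span of $\{\ee(P):P\in\cP_j\}$, with coefficients independent of $\nu$.

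For any subgroup $\mathcal{H}\subseteq\cP_j$, Fourier expansion on a finite group shows that the span of $\ee(\mathcal{H})$ is the algebra of all fixed complex functions of finitely many members of $\mathcal{H}$. A limit member $F$ is determined by the functions $\Tr(aF)/p\in\cP_d$, $a\in GF_q$, so $\one[F=y]\in\cA_d$. Orthogonality and the seminorm $\|\cdot\|$ refer to $\langle\phi,\psi\rangle=\lim\EE\,\phi(X)\overline{\psi(X)}$.

For a partition $\bI$ into $j$ blocks, define the discrepancy
\[
\disc_{\bI}(\phi)=\sup\Big|\EE\,\phi(X)\prod_{b=1}^j\beta_b(X)\Big|,
\]
where the supremum is over complex functions with $|\beta_b|\leq1$ such that $\beta_b$ does not depend on the users in $I_b$. In a \emph{random $j$-partition}, each user independently joins block $b<j$ with probability $2^{-b}$ and block $j$ with probability $2^{1-j}$. A limit function $\phi$ is \emph{$j$-uniform} if $\lim\EE_{\bI}\disc_{\bI}(\phi)=0$ for this random partition. For $j\geq2$ we have two facts.
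\begin{enumerate}
\item[(U1)] The $j$-uniform functions form a vector space. It is closed under multiplication by $\cA_{j-1}$ and is orthogonal to $\cA_{j-1}$. Indeed, each term of a function $P\in\cP_{j-1}$ misses some block, so $\ee(P)$ can be absorbed into the $\beta_b$.
\item[(U2)] A $(j+1)$-uniform function is $j$-uniform. Indeed, merging the last two blocks of a random $(j+1)$-partition gives a random $j$-partition and cannot increase the discrepancy.
\end{enumerate}

The next lemma is the algebraic core of the converse. Its proof is in Section \ref{Alg}.

\begin{Lem}\label{dich}
If $j\geq2$ and $P\in\cP_j$, then $\ee(P)$ either belongs to $\cA_{j-1}$ or is $j$-uniform.
\end{Lem}

For a finite tuple $\bF$ of limit members, define
\[
h_j(\bF)=\inf_{\bP}\ \lim H\big(\bF(X)\mid\bP(X)\big),
\]
where $\bP$ ranges over the finite tuples from $\cP_j$. This is the entropy that boundedly many functions of order $j$ leave unexplained. It controls the entropy on the grid.

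\begin{Lem}\label{ent}
Suppose that $R>0$ is achievable for every $\cF_\nu$. For every $j\geq1$ and every $m$-tuple $\bF$ of limit members,
\begin{align}
R\,h_{j-1}(\bF)\leq m\,\frac{(N-jE-T)^+}{N}+\frac TN. \label{entineq}
\end{align}
\end{Lem}
\begin{IEEEproof}
We find a limit partition into $j$ blocks such that, for every $u$,
\begin{align}
\lim H\big((\bF(X^g))_g\big)\geq u^jh_{j-1}(\bF). \label{gridlow}
\end{align}
Then (\ref{entineq}) follows from (\ref{gridineq}) by letting $u\to\infty$. For $j=1$ the $X^g$ are independent, and (\ref{gridlow}) is clear.

Let $j\geq2$. Apply Lemma \ref{dich} at the orders $d,d-1,\dots,j$, and use (U2). This gives $\one[\bF=y]=\psi_y+\chi_y$, where $\psi_y\in\cA_{j-1}$ and $\chi_y$ is $j$-uniform. If $d<j$, take $\chi_y=0$. Choose one finite tuple $\bP$ from $\cP_{j-1}$ of which all the $\psi_y$ are functions, and write $\psi_y(z)$ for the value at $\bP=z$. By (U1), the finitely many functions $\chi_y\one[\bP=z]$ are $j$-uniform. For each $\nu$, choose a partition at which the sum of their discrepancies is at most its mean. All these discrepancies then have limit $0$.

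For any values $(y_g,z_g)_g$, we have
\[
\Pr\big[\bF(X^g)=y_g,\ \bP(X^g)=z_g\ \forall g\big]=\EE\prod_g\one[\bP(X^g)=z_g]\big(\psi_{y_g}(z_g)+\chi_{y_g}(X^g)\big).
\]
Expand the product, and consider a term that contains $\chi_{y_g}(X^g)$. Condition on all $X_b^i$ with $i\neq g_b$. Each $g'\neq g$ has $g'_b\neq g_b$ for some $b$, and then its factor is a bounded function that does not depend on block $b$ of $X^g$. The term is thus at most a constant times $\disc_{\bI}(\chi_{y_g}\one[\bP=z_g])$ in modulus. Hence the probability has limit
\[
\lim\Pr\big[\bP(X^g)=z_g\ \forall g\big]\cdot\prod_g\psi_{y_g}(z_g).
\]
The case $u=1$ identifies $\psi_y(z)$ as the conditional probability of $\bF=y$ given $\bP=z$ in the limit law, whenever $z$ has positive limit probability. In the limit law on the grid, the $\bF(X^g)$ are therefore independent given $(\bP(X^g))_g$, with these conditional laws. Their conditional entropy is $u^j\lim H(\bF\mid\bP)$. Since entropy is continuous on a fixed finite alphabet, (\ref{gridlow}) follows.
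\end{IEEEproof}

Entropy bounds give only approximate descriptions of a statistic. The next two lemmas make such descriptions exact.

\begin{Lem}\label{exact}
If $\phi\in\cA_j$ and $\|\phi\|=0$, then $\phi$ vanishes identically.
\end{Lem}
\begin{IEEEproof}
A nonzero function of order at most $M$ is nonzero on at least a fraction $q^{-M}$ of $GF_q^K$. To see this, take a largest $\sigma$ with $c(\sigma)\neq0$ in (\ref{expand}). Fixing the users outside $\sigma$ in any way leaves this coefficient unchanged, so the restricted function is nonzero.

Let $P\in\cP_j$ have values in $p^{-\kappa}\mathbb{Z}/\mathbb{Z}$. An event $P=z$ has the form $S\equiv0\pmod{p^\kappa}$, where $S\geq1$ is integer-valued of order at most $j$. By Lucas' theorem, its indicator is $\binom{S-1}{p^\kappa-1}\bmod p$. This binomial coefficient has order at most $jp^\kappa$ as a rational-valued function. Its coefficients in (\ref{expand}) are integers, so the same bound holds modulo $p$.

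By taking products, every nonempty level set of a finite tuple from $\cP_j$ has density bounded below independently of $\nu$. Since $\phi$ is a fixed function of such a tuple, the lemma follows.
\end{IEEEproof}

\begin{Lem}\label{closure}
Let $0\leq s\leq t$ be integers with $t\geq1$, and let $\cG\subseteq\cP_t$ be countable. There is a countable $\cG'\subseteq\cP_t$ with the following property. If a limit member $F$ satisfies $\inf_{\bP}\lim H(F\mid\bP)=0$, where $\bP$ ranges over the finite tuples from $\cG\cup\cP_s$, then $F$ is a function of finitely many members of $\cG'\cup\cP_s$.
\end{Lem}
\begin{IEEEproof}
We insert one level between $\cP_0$ and $\cP_1$. Let $\cP_{1/2}$ be generated by $\cP_0$ and the functions $\Tr(\sum_{k\in U}a_kx_k)/p$ with $U$ bounded, and let $\cA_{1/2}$ be the span of $\ee(\cP_{1/2})$. The levels are now $0,\frac12,1,2,\dots$, and $j^-$ denotes the level before $j$. We claim that for every level $j>0$,
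\begin{align}
P\in\cP_j\quad\Longrightarrow\quad\ee(P)\in\cA_{j^-}\ \text{ or }\ \ee(P)\perp\cA_{j^-}. \label{star}
\end{align}
For $j\geq2$ this follows from Lemma \ref{dich} and (U1). For $j=\frac12$, either $P$ is constant or $\ee(P)$ has mean zero. For $j=1$, write $P=\sum_kP_k(x_k)$. If boundedly many $P_k$ are nonconstant, then $\ee(P)\in\cA_{1/2}$. Otherwise, for each $P'\in\cP_{1/2}$, the mean of $\ee(P-P')$ is a product in which unboundedly many factors have modulus at most a constant less than $1$. Its limit is $0$.

Next, take a countable subgroup $\cG'$ of $\cP_t$ that contains $\cG$ and is closed in the following sense. Whenever $G\in\cG'\cap\cP_j$ and $\ee(G)\in\cA_{j^-}$, the function $\ee(G)$ lies in the span of $\ee(\cG'\cap\cP_{j^-})$. This requirement is automatic for $j>t$, and for $j\leq t$ each $G$ calls for finitely many elements of $\cP_{j^-}$. We obtain $\cG'$ by adding these elements and generating a subgroup, countably many times.

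Put $\mathcal{H}=\cG'+\cP_s$. For $j\geq s$, put $\mathcal{H}_j=(\cG'\cap\cP_j)+\cP_s$. Let $\cB$ and $\cB_j$ be the spans of $\ee(\mathcal{H})$ and $\ee(\mathcal{H}_j)$, and let $\cB^\perp$ consist of the functions in $\bigcup_j\cA_j$ that are orthogonal to $\cB$. By (\ref{star}) and closedness, for $i>s$,
\begin{align}
P'\in\mathcal{H}_i\quad\Longrightarrow\quad\ee(P')\in\cB_{i^-}\ \text{ or }\ \ee(P')\perp\cA_{i^-}. \label{star2}
\end{align}
Applying (\ref{star2}) successively at the levels $i>j$ shows that, for $j\geq s$, a function in $\cA_j$ that is orthogonal to $\cB_j$ lies in $\cB^\perp$.

We now prove $\cA_j\subseteq\cB+\cB^\perp$ by induction on the level $j\geq s$. For $j=s$ we have $\cA_s\subseteq\cB$. Let $j>s$ and $P\in\cP_j$. Suppose that $\ee(P-P')\in\cA_{j^-}$ for some $P'\in\mathcal{H}_j$. Then $\ee(P)\in\cB+\cB^\perp$ by induction, because multiplication by $\ee(P')$ preserves both $\cB$ and $\cB^\perp$. If there is no such $P'$, then (\ref{star}) gives $\langle\ee(P-P'),1\rangle=0$ for all $P'\in\mathcal{H}_j$. So $\ee(P)\perp\cB_j$, and $\ee(P)\in\cB^\perp$.

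Finally, write $\one[F=y]=\psi+\chi$ with $\psi\in\cB$ and $\chi\in\cB^\perp$. The most likely value of $F$ given $\bP$ is wrong with probability at most $H(F\mid\bP)\ln q$. By the hypothesis on $F$, the function $\one[F=y]$ is thus arbitrarily close to $\cB$ in $\|\cdot\|$. This forces $\|\chi\|=0$, and Lemma \ref{exact} gives $\chi=0$. Hence $\one[F=y]\in\cB$ for every $y$.
\end{IEEEproof}

The last lemma returns from limit members to the families themselves.

\begin{Lem}\label{unif}
Let $G_1,G_2,\ldots\in\cP_t$. Suppose that every limit member is a function of finitely many $G_i$ and finitely many members of $\cP_s$. Then there is an $r$ such that $\cF_\nu$ is $(r;t,s)$-reducible for almost all $\nu$.
\end{Lem}
\begin{IEEEproof}
Fix representing sequences $(G_{i,\nu})_\nu$. For $F\in\cF_\nu$, let $r_\nu(F)\in\mathbb{N}\cup\{\infty\}$ be the least $r$ such that $F$ is a function of $G_{1,\nu},\dots,G_{r,\nu}$ and of $r$ functions of order at most $s$ into $\mathbb{Z}_{p^r}$. Let $F_\nu$ maximize $r_\nu$ over the finite set $\cF_\nu$. The hypothesis, applied to the limit member $(F_\nu)$, gives an $r$ with $r_\nu(F_\nu)\leq r$ for almost all $\nu$. It remains to enlarge $r$ so that it covers the moduli of the finitely many $G_i$ used.
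\end{IEEEproof}

We can now prove part (a), with $t$ and $s$ as in (\ref{ts}). If it fails for some $\epsilon$, there are families $\cF_\nu$ of order at most $d$ such that $C(\cF_\nu)\geq\epsilon$ and $\cF_\nu$ is not $(\nu;t,s)$-reducible. The rate $R=\epsilon/2$ is achievable for all of them.

A scheme with threshold $T$ is also a scheme with threshold $0$. Since $(t+1)E\geq N$, Lemma \ref{ent} with threshold $0$ and $j=t+1$ gives $h_t(F)=0$ for every limit member $F$. By Lemma \ref{closure}, with both orders equal to $t$ and $\cG=\emptyset$,
\begin{align}
\text{every limit member is a function of finitely many members of }\cP_t. \label{public}
\end{align}

Since $(s+1)E+T\geq N$, Lemma \ref{ent} with $j=s+1$ gives $h_s(\bF)\leq1/R$ for tuples $\bF$ of every length. Let $h^*$ be the supremum of these values, and choose tuples $\bF^{(1)},\bF^{(2)},\dots$ with $h_s(\bF^{(i)})\to h^*$. For every limit member $F$, the chain rule gives
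\begin{align}
\inf_{\bP}\ \lim H(F\mid\bF^{(i)},\bP)\leq h_s(F,\bF^{(i)})-h_s(\bF^{(i)})\leq h^*-h_s(\bF^{(i)}), \label{chain}
\end{align}
where $\bP$ ranges over the finite tuples from $\cP_s$.

By (\ref{public}), there is a countable $\cG\subseteq\cP_t$ such that each $\bF^{(i)}$ is a function of finitely many members of $\cG$. By (\ref{chain}), every limit member satisfies the hypothesis of Lemma \ref{closure} for this $\cG$. Lemma \ref{unif}, applied to an enumeration of $\cG'$, gives an $r$ such that $\cF_\nu$ is $(r;t,s)$-reducible for almost all $\nu$. Some such $\nu$ exceeds $r$, which is a contradiction.

\section{Proof of Lemma \ref{dich}}\label{Alg}
A $j$-dimensional tensor $\tau(l_1,\dots,l_j)$ over $GF_p$ has \emph{partition rank} at most $\rho$ if it is a sum of $\rho$ tensors of the form $y(l_J)z(l_{[j]\setminus J})$, where each summand has its own set $\emptyset\neq J\subsetneq[j]$. Regard $\tau$ as a multilinear form. Its \emph{bias} is the probability that the linear form $\tau(\cdot,\zeta_2,\dots,\zeta_j)$ is zero, for independent uniform vectors $\zeta_2,\dots,\zeta_j$. We use the following theorem.

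\medskip
\noindent\emph{Bias and partition rank} \cite{Janzer,Mil}. For every prime $p$, every $j\geq2$ and every $\eta>0$, there is a $\rho$ such that every $j$-dimensional tensor over $GF_p$ with partition rank greater than $\rho$ has bias less than $\eta$.
\medskip

An \emph{$h$-array} is a limit function from the proper sets of $h$ items to $GF_p$. We also regard it as a symmetric function of proper tuples $v=(v_1,\dots,v_h)$. For limit functions of proper tuples, write $\alpha\approx\alpha'$ if they agree on all tuples that avoid some bounded set of users. An $h$-array $c$ is \emph{split} if $c\approx\alpha$ for some finite linear combination $\alpha$ of products
\[
\prod_{B\in\pi}a_B(v_B),
\]
where $\pi$ is a partition of $[h]$ into at least two nonempty blocks and each $a_B$ is a $|B|$-array. For $h=1$ this means $c\approx0$. If we fix some arguments of an array, we obtain an array in the other arguments, which we set to zero wherever users would coincide.

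A \emph{frame of width $w$} is a table $(v_{b,l})_{b\in[j],l\in[w]}$ of items with $jw$ distinct users. On a frame, a $j$-array $c$ defines the tensor $\tau(l_1,\dots,l_j)=c(v_{1,l_1},\dots,v_{j,l_j})$. The next lemma is a variant, with symmetric factors, of a theorem of Karam \cite{Karam}. Solving a minimal polynomial identity for one entry follows the approach of \cite{DK}.

\begin{Lem}\label{frames}
Let $j\geq2$, and let $c$ be a $j$-array that is not split. For every $\rho\geq1$ there is a $w$ such that, for every $M$, there are $M$ limit frames of width $w$ with disjoint sets of users on which $c$ has partition rank greater than $\rho$.
\end{Lem}
\begin{IEEEproof}
A \emph{matching monomial} of width $w$ is a product of $w$ indeterminates $\tau(l_1,\dots,l_j)$ in which, in each of the $j$ positions, every index in $[w]$ occurs once. There are $(w!)^{j-1}$ of them. A \emph{matching polynomial} is a nonzero $GF_p$-linear combination of them.

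We first find a matching polynomial that vanishes on all tensors of partition rank at most $\rho$. Substitute
\[
\tau(l)=\sum_{\emptyset\neq J\subsetneq[j]}\ \sum_{i=1}^{\rho}y_{J,i}(l_J)\,z_{J,i}(l_{[j]\setminus J}),
\]
with new indeterminates $y$ and $z$, into the matching monomials. A resulting monomial in $y$ and $z$ is determined by two choices. The first is a label $(J,i)$ for each of the $jw$ indices. The second is, for each label, a matching of its indices across the positions in $J$ and another across the positions outside $J$. A label used by $w'$ factors allows $(w'!)^{|J|-1}(w'!)^{j-|J|-1}=(w'!)^{j-2}$ such matchings. Thus at most $(2^j\rho)^{jw}(w!)^{j-2}$ monomials occur. For large $w$ this is less than $(w!)^{j-1}$, and a linear dependence gives the required polynomial.

We next show that no matching polynomial vanishes on all frames that avoid a bounded set of users. Suppose that $\Phi$ does, for the bounded set $U$, and that its width $w$ is the least possible. After permuting the indices in each position, we can write
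\[
\Phi=\tau(w,\dots,w)\,\Phi'+\Phi'',
\]
where $\Phi'\neq0$ has width $w-1$ and $\Phi''$ does not contain $\tau(w,\dots,w)$. By minimality, some limit frame of width $w-1$ avoids $U$ and has $\Phi'\neq0$. For $w=1$ this is the empty frame, and $\Phi'$ is a constant.

Append to this frame any proper column $(v_1,\dots,v_j)$ that avoids $U$ and the users of the frame. The equation $\Phi=0$ gives $c(v_1,\dots,v_j)=-\Phi''/\Phi'$, and the denominator is a nonzero constant. In each monomial of $\Phi''$, the items $v_1,\dots,v_j$ are spread over at least two factors. Each factor is $c$ with some arguments fixed. So $c$ is split, contrary to the hypothesis.

Consequently, the polynomial found in the first step is nonzero on some frame that avoids any given bounded set. We choose the $M$ frames one after another.
\end{IEEEproof}

In the split case we must rebuild a function from its highest order coefficients. Symmetrizing would require division by $j!$, which is impossible when $p\leq j$. Binomial coefficients avoid this division.

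\begin{Lem}\label{lift}
Let $j\geq2$, and let $c$ be a split $j$-array. There is an integer-valued limit function $S$ of order at most $j$ whose coefficients of order $j$ are congruent to $c$ modulo $p$, and such that $\ee(S/p^\kappa)\in\cA_{j-1}$ for every $\kappa$.
\end{Lem}
\begin{IEEEproof}
For each $h$, the split $h$-arrays form a subspace of the $h$-arrays. Choose a set $\mathcal{V}_h$ of $h$-arrays whose classes form a basis of the quotient. A \emph{basic product} on a finite index set $J$ is a formal product $\prod_{B\in\pi}a_B(v_B)$, where $\pi$ is any partition of $J$ and $a_B\in\mathcal{V}_{|B|}$. By induction on $h$, every $h$-array is a linear combination of basic products on $[h]$ up to $\approx$. For a split array, only products with at least two blocks are needed.

We claim that the basic products on $J$ are linearly independent up to $\approx$. We use induction on $|J|$. For $J=\emptyset$ the only product is $1$. Otherwise, suppose that a nontrivial relation holds on the tuples that avoid a bounded set $U$. Let $B$ be a largest block among the products with nonzero coefficients, and write the relation as
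\[
\sum_{a\in\mathcal{V}_{|B|}}a(v_B)\,\alpha_a(v_{J\setminus B})+\alpha'(v)=0,
\]
where $\alpha'$ collects the products in which $B$ is not a block. Some $\alpha_a$ is a nontrivial combination of basic products on $J\setminus B$. By induction, we can fix a proper tuple $v_{J\setminus B}$ that avoids $U$ and at which this $\alpha_a$ is nonzero. By the maximality of $B$, every product in $\alpha'$ has at least two blocks that meet $B$. Hence the remaining relation in $v_B$ says that a nontrivial combination of members of $\mathcal{V}_{|B|}$ is split. This contradiction proves the claim.

Now expand $c$ in basic products on $[j]$. The expansion is unique and $c$ is symmetric, so the coefficients are constant on each orbit of the permutations of $[j]$. An orbit is specified by the numbers $n_a$ of blocks that carry each array $a$. Here $\sum_an_a\geq2$, so every $a$ that occurs has fewer than $j$ arguments. At a proper set $\sigma$, the sum over the orbit is the sum of $\prod a(\text{block})$ over all ways to divide $\sigma$ into blocks of which $n_a$ carry $a$.

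Lift the values of $a$ to $\{0,\dots,p-1\}$, and put $S_a=\sum_\sigma a(\sigma)x_\sigma$. List each monomial $x_\sigma$ exactly $a(\sigma)$ times. The monomials take the values $0$ and $1$, so $\binom{S_a}{n}$ is the sum of the products of $n$ distinct entries of the list. Consequently
\begin{align}
\prod_a\binom{S_a}{n_a} \label{binom}
\end{align}
has order at most $j$. Its terms of order $j$ come from monomials with disjoint sets of users, so their coefficients are congruent to the orbit sum modulo $p$. Moreover, $n!\binom{S_a}{n}$ is an integer polynomial in $S_a$. Hence (\ref{binom}) modulo $p^\kappa$ is determined by the $S_a$ modulo $p^{\kappa+j}$, and $S_a/p^{\kappa+j}\in\cP_{j-1}$.

An integer combination of the functions (\ref{binom}) thus has the required coefficients, except on the sets $\sigma$ that meet some bounded set of users. We correct these by adding $\sum_vx_vS_v'$, where $v$ ranges over the boundedly many items of those users and each $S_v'$ is integer-valued of order at most $j-1$. Modulo $p^\kappa$, this correction is determined by the functions $x_v/p$ and $S_v'/p^\kappa$, which belong to $\cP_{j-1}$.
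\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{dich}]
Write $P=\tilde P/p^\kappa$, where $\tilde P$ has order at most $j$ and integer coefficients $\tilde c(\sigma)$. We use induction on $\kappa$. For $\kappa=0$ we have $\ee(P)=1$. For $\kappa\geq1$, let $c$ be the $j$-array $\tilde c\bmod p$.

If $c$ is split, take $S$ from Lemma \ref{lift}. Then $\tilde P=S+pS'+S''$, where $S'$ and $S''$ are integer-valued of orders at most $j$ and $j-1$. So $\ee(P)$ is the product of $\ee(S'/p^{\kappa-1})$ and a member of $\cA_{j-1}$. The induction hypothesis and (U1) finish this case.

Suppose that $c$ is not split. We show that $\ee(P)$ is $j$-uniform. Let $X'$ be an independent copy of $X$, and put $\xi_{(k,a)}=\one[X_k=a]-\one[X_k'=a]$. For a partition $\bI$, define the multilinear form
\[
\Lambda(\xi)=\sum\tilde c(v_1,\dots,v_j)\,\xi_{v_1}\cdots\xi_{v_j},
\]
where $v_b$ ranges over the items of the users in $I_b$. Applying the Cauchy--Schwarz inequality once for each block, as in \cite{BNS}, gives
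\begin{align}
\disc_{\bI}(\ee(P))^{2^j}\leq\EE\,\ee\Big(\sum_{\omega\in\{0,1\}^j}(-1)^{|\omega|}P(X^{(\omega)})\Big)=\EE\,\ee\big(\Lambda(\xi)/p^\kappa\big). \label{CS}
\end{align}
Here $X^{(\omega)}$ equals $X'$ on the blocks with $\omega_b=1$ and equals $X$ elsewhere. The equality holds because every monomial that misses a block cancels.

We replace $\xi$ by a more convenient vector. Let $\theta<1$ be the largest value of $|\EE\,\ee(f(X_1))|^2$ over the nonconstant functions $f:GF_q\to p^{-\kappa}\mathbb{Z}/\mathbb{Z}$. Regard $\xi_k=(\xi_{(k,a)})_{a\neq0}$ as an element of $\mathbb{Z}_{p^\kappa}^{q-1}$. Its Fourier coefficient at $\lambda\neq0$ is $|\EE\,\ee(\lambda_{X_k}/p^\kappa)|^2$, where $\lambda_0=0$, and so it lies in $[0,\theta]$.

Let each user be \emph{active} independently with probability $1-\theta$. Let $\zeta_k$ be uniform on $\mathbb{Z}_{p^\kappa}^{q-1}$ for an active user and zero otherwise. Every nontrivial Fourier coefficient of $\zeta_k$ equals $\theta$. When all blocks but one are fixed, the mean of $\ee(\Lambda/p^\kappa)$ over the remaining block is a product of such Fourier coefficients. Replacing one block at a time therefore gives
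\begin{align}
\EE\,\ee\big(\Lambda(\xi)/p^\kappa\big)\leq\EE\,\ee\big(\Lambda(\zeta)/p^\kappa\big). \label{lazy}
\end{align}

Fix $\eta>0$, take $\rho$ from the theorem on bias and partition rank, and take $w$ and $M$ frames from Lemma \ref{frames}. Call a frame \emph{captured} if all its users are active and, for every $b$, the users of its $b$-th row lie in $I_b$. For a random $j$-partition, the frames are captured independently, each with probability at least $\gamma=(2^{1-j}(1-\theta))^{jw}$.

Condition on $\bI$ and the active set, and suppose that some frame is captured. With the other blocks fixed, the mean of $\ee(\Lambda(\zeta)/p^\kappa)$ over one block is $1$ if the resulting linear form is zero, and is $0$ otherwise. Setting coordinates of that block to zero cannot decrease this mean. We do so, block by block, for all items outside the frame. What remains is the probability that a linear form vanishes modulo $p^\kappa$. This is at most the probability that it vanishes modulo $p$, which is the bias of $c$ on the frame and is less than $\eta$.

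With (\ref{CS}), (\ref{lazy}) and Jensen's inequality, we obtain
\[
\big(\lim\EE_{\bI}\disc_{\bI}(\ee(P))\big)^{2^j}\leq\eta+(1-\gamma)^M.
\]
Let $M\to\infty$, and then let $\eta\to0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{main1}: Achievability}\label{Achi}
The scheme combines two standard tools: replicated secret sharing \cite{ISN} and a private simultaneous messages protocol in the sense of \cite{FKN}. Let $\cF$ be $(r;t,s)$-reducible. We describe the scheme for one symbol and repeat it with fresh randomness for $L$ symbols.

First, we specify the sharing over the ring $\mathbb{Z}_{p^r}$. For each of its items $v$, a user writes $x_v=\sum_{|\cE|=E}x_{v,\cE}$, with pieces that are uniform subject to this sum. It uploads $x_{v,\cE}$ to every server outside $\cE$. Any $E$ servers miss one piece of every $x_v$, so (\ref{P1}) holds.

For every proper $\sigma$ with $|\sigma|\leq s$, the data collector similarly writes the coefficient $c(\sigma)$ of each $P_i^F$ as $\sum_{|\cT|=T}c_{\cT}(\sigma)$. It sends $c_{\cT}(\sigma)$ to every server outside $\cT$. It also splits the table of $\Gamma_F$ into $N$ uniform additive shares, one for each server. Since $T<N$, (\ref{P3}) holds.

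By (\ref{expand}), $P_i^F(x)$ is a sum of terms
\begin{align}
c_{\cT}(\sigma)\prod_{v\in\sigma}x_{v,\cE_v}. \label{term}
\end{align}
Each term is known to at least $N-sE-T\geq1$ servers, and we assign it to the first of them. The coefficients of $G_i$ are public, so each of its terms is known to at least $N-tE\geq1$ servers and is assigned in the same way. Each server adds up its terms. Server $n$ now holds an element $y_n$ of the group
\[
\mathbb{G}=\mathbb{Z}_{p^r}^{2r}\times GF_q^{\,p^{2r^2}},
\]
and $\sum_ny_n$ consists of the $2r$ arguments in (\ref{red}) and the table of $\Gamma_F$. Thus $F(x)=\Psi(\sum_ny_n)$, where $\Psi$ is the public function that looks up a table entry.

It remains to reveal this value and nothing else. In the upload phase, User 1 draws independent uniform $z_1,\dots,z_N\in\mathbb{G}$. Independently for every $b\in\mathbb{G}^N$, it splits $\Psi(\sum_n(b_n-z_n))$ into uniform additive shares $\mu_1(b),\dots,\mu_N(b)\in GF_q$. It uploads $z_n$ and the function $\mu_n$ to Server $n$. These variables are independent of the messages and of the other shares, so (\ref{P1}) is preserved.

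Server $n$ answers with $b_n^*=y_n+z_n$ and with all values $\mu_n(b)$ for which $b_n=b_n^*$. The data collector outputs $\sum_n\mu_n(b^*)=F(x)$, so there is no error.

To verify (\ref{P2}), fix the messages, the queries and the pieces $x_{v,\cE}$. The vector $b^*$ is uniform. For each $b\neq b^*$, at least one share is withheld, so the revealed shares are independent and uniform. The shares at $b^*$ are uniform subject to the sum $F(x)$. The law of the answers therefore depends only on $F(x)$.

The rate is at least $1/\big(N(\log_q|\mathbb{G}|+|\mathbb{G}|^{N-1})\big)$, which does not depend on $K$. This proves part (b). The last assertion of Theorem \ref{main1} follows from (a) and (b), since finitely many values of $K$ can always be covered by enlarging $r$.

\section{Proof of Theorem \ref{main2}}\label{Val}
Put $R_0=(N-dE-T)^+/N$. We begin with the converse. If it fails for some $\epsilon$, there are families $\cF_\nu$ as in the theorem such that $\cF_\nu$ is not $(\nu;d,d-1)$-reducible and $R=R_0+\epsilon$ is achievable for all of them.

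Let $V$ be the space of $GF_p$-valued limit functions $P$ of order at most $d$, modulo the subspace of those with $\ee(P/p)\in\cA_{d-1}$. A limit member $F$ defines a $GF_p$-linear map
\[
\lambda_F:GF_q\to V,\qquad a\mapsto\text{the class of }\Tr(aF).
\]
The images of these maps span a space of infinite dimension. Otherwise every limit member would be a function of representatives of a finite basis and of finitely many members of $\cP_{d-1}$. Lemma \ref{unif} would then contradict the choice of $\cF_\nu$.

We claim that, for every finite-dimensional $V_0\subseteq V$, some $\lambda_F$ is injective as a map to $V/V_0$. For prime $q$ this is immediate. If the families are vector spaces, work in $V/V_0$ and choose $F$ with $\ker\lambda_F$ as small as possible. Suppose that the kernel contains some $a\neq0$, and let $V_1$ be a complement of the image of $\lambda_F$. The maps $\lambda_{F'}$ form a space of infinite dimension, and those with image in $V_1$ form a subspace of finite codimension. So some nonzero $\lambda_{F'}$ has its image in $V_1$. After multiplying $F'$ by a scalar, we may assume that $\lambda_{F'}(a)\neq0$. Then $\ker\lambda_{F+F'}=\ker\lambda_F\cap\ker\lambda_{F'}$ is smaller, which proves the claim.

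Using the claim repeatedly, we find for every $m$ a tuple $\bF=(F_1,\dots,F_m)$ such that $\sum_i\lambda_{F_i}(a_i)\neq0$ whenever $(a_1,\dots,a_m)\neq0$. By Lemma \ref{dich} and (U1), every nontrivial character $\ee(\Tr(\sum_ia_iF_i)/p)$ of $\bF$ is orthogonal to $\cA_{d-1}$. In the limit law, $\bF$ is thus uniform and independent of each finite tuple from $\cP_{d-1}$. So $h_{d-1}(\bF)=m$, and Lemma \ref{ent} with $j=d$ gives
\[
R\leq R_0+\frac{T}{Nm}.
\]
This is false for large $m$.

If $T=0$, a contradiction already follows from $m=1$. For prime $q$, it is then enough to have one limit member that is not a function of finitely many members of $\cP_{d-1}$. A sequence of counterexamples to the last assertion of the theorem, with $r=\nu$, provides such a member.

For achievability we use the scheme of \cite{FIKW}, with shared coefficients and a mask. Assume that $n_0=N-dE-T\geq1$. Choose $\kappa$ with $q^\kappa\geq N$, put $L=\kappa n_0$, and identify $GF_q^L$ linearly with $GF_{q^\kappa}^{n_0}$. Share the indicators $x_v$ of all $L$ symbols and the coefficients of $F$ as in Section \ref{Achi}, now over $GF_q$ and up to order $d$. Then (\ref{P1}) and (\ref{P3}) hold. The vector $W^F$ is a sum of vectors with entries of the form (\ref{term}), each of which is known to some fixed set of $n_0$ servers.

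Let $\mathbf{M}$ be an $n_0\times N$ Vandermonde matrix over $GF_{q^\kappa}$ with distinct nodes. For a summand $y$ known to the set $\mathcal{S}$ of $n_0$ servers, each server in $\mathcal{S}$ adds its coordinate of $\mathbf{M}_{\mathcal{S}}^{-1}y$ to its answer. Every server also adds its coordinate of a uniform vector in $\ker\mathbf{M}$, which User 1 has uploaded. Given the messages and the queries, the vector of answers is uniform on $\{A:\mathbf{M}A=W^F\}$. Hence the data collector decodes without error, and (\ref{P2}) holds. Each server sends $\kappa$ symbols, so the rate is at least $n_0/N$.

\section{Conclusion}
For statistics of bounded degree over a fixed finite field, we have determined which families can be collected privately in one round with a download that does not grow with the population. The threshold $N/E$ governs the sums that are common to the family, and the threshold $(N-T)/E$ governs those that reveal the data collector's choice. For irreducible families that are linear spaces or are defined over a prime field, we have also found the value of the asymptotic capacity. We have not obtained an explicit bound on $r$, a characterization for unbounded degree, or the exact capacity of reducible families. The last problem includes the linear problem with finite $K$ raised in \cite{CLK}.

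\end{document}
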